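# The optimal Bahadur remainder in online quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) estimates a quantile from one evaluation of the score per observation. For the averaged, smoothed recursion of Chen, Keilbar and Wu (2025), the Bahadur remainder is bounded by $n^{-2/3}$, up to logarithms, at the best tuning. The sample quantile has Kiefer's rate $n^{-3/4}$. We determine how much of this gap can be closed by any procedure with the same access to the data, even with unlimited memory. If the horizon is unknown, averaging cannot improve on $n^{-2/3}$, whatever rule generates the bounded iterates. Over all procedures, for densities with a bounded derivative and smoothing bandwidth $k^{-\beta}$, $\beta\ge1/2$, the minimax remainder is $n^{-\max\{5/7,\,(5-\beta)/6\}}$. In particular, it is $n^{-5/7}$ for the unsmoothed score. A corrected SGD recursion attains this rate in constant memory and yields non-crossing quantile curves with a uniform Bahadur representation. If the horizon is known, Kiefer's rate is attainable. We also find the minimax rate for every integer order of smoothness and every number of prespecified reporting times. The minimax upper and lower bounds agree up to constants.

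## 1 Introduction

Recursive quantile estimates are attractive for streaming data because each observation is compared with the current iterate and then discarded (Robbins and Monro, 1951). To first order nothing is lost, since the average of the iterates has the same normal limit as the sample quantile (Ruppert, 1988; Polyak and Juditsky, 1992). Finer statements rest on a Bahadur representation, which writes the estimation error as a mean of independent indicators plus a remainder. The size of the remainder governs how accurately the theory of the empirical process carries over to the recursive estimate. For the sample quantile it is $n^{-3/4}$ (Bahadur, 1966; Kiefer, 1967).

Chen, Keilbar and Wu (2025), henceforth CKW, smooth the score with a bandwidth proportional to the learning rate $k^{-\beta}$, $1/2<\beta<1$, in order to prevent quantile crossing. They base simultaneous inference on a uniform Bahadur representation whose remainder is bounded by $n^{-\min\{\beta,1-\beta/2\}}$ up to logarithms. The best exponent is $2/3$. This leaves open whether the gap to $3/4$ is due to the analysis, to the algorithm, or to the information contained in the scores.

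We first show that the analysis is not responsible: no average of bounded query points has remainder $o_{\mathbb P}(n^{-2/3})$. We then allow the query points and the estimate to be arbitrary functions of the past scores. Table 1 gives the resulting rates under the density condition of CKW. Part of the gap is due to the algorithm and can be removed. The rest cannot be removed unless the horizon is known. The smoothing, although introduced for monotonicity, improves the optimal remainder exactly when $\beta<5/7$.

| Procedures | Horizon | Bandwidth $k^{-\beta}$ | Best remainder |
|---|---|---|---|
| Averages of bounded query points | unknown | $\beta\ge1/2$ | at best $n^{-2/3}$ |
| All | unknown | $\beta\ge5/7$, or no smoothing | $n^{-5/7}$ |
| All | unknown | $1/2\le\beta\le5/7$ | $n^{-(5-\beta)/6}$ |
| All | known | $\beta\ge1/2$, or no smoothing | $n^{-3/4}$ |

*Table 1: Bahadur remainders with one score evaluation per observation, for densities with a bounded derivative.*

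The closest lower bounds concern specific recursions. Sheshukova et al. (2025) and Belomestny, Naumov and Samsonov (2026) bound from below the Gaussian approximation error of averaged SGD with polynomial learning rates and smooth objectives. The latter paper also treats variance estimation from one such trajectory, adapting a construction of Ni and Huo. Li, Lei and Wu (2026) compute the bias of averaged quantile SGD. For arbitrary adaptive one-bit schemes, Kipnis and Duchi (2022) determine the first-order efficiency in location models, and Meister and Nietert (2021) study comparison feedback on adversarial streams. In random-order streams, the best rank error with small memory is $n^{1/3+o(1)}$ (Guha and McGregor, 2009; McGregor and Valiant, 2012). That model restricts storage and assumes no density, whereas ours restricts what is observed. Finally, it is well known that queries near a root say little about the slope there; see Lai and Robbins (1979) and Raginsky and Rakhlin (2011). This is one ingredient of our argument. We know of no earlier minimax result for the Bahadur remainder of online procedures.

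The paper makes three contributions. The main one is a lower bound for all adaptive, randomized procedures. The second is a constant-memory algorithm that attains it without knowing the horizon. At the bandwidth $k^{-2/3}$ preferred by CKW, it lowers the remainder from $n^{-2/3}$ to $n^{-13/18}$. The third is the exact transition between known and unknown horizons as the number of reports grows.

Section 2 describes the model and Section 3 states the lower bounds. Sections 4 and 5 give the matching algorithms, and Section 6 concludes. The proofs are in the Supplementary Material.

*Notation:* We use $|\cdot|_\infty$ for the supremum norm and $\|\cdot\|_q$ for the $L^q$ norm. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that also $b\lesssim a$. Constants $c,C>0$ may change between lines. They depend only on the fixed parameters of the model, and never on $n,N,K,q$, the distribution $F$ or the procedure.

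## 2 Online Procedures Based on the Smoothed Score

Let $X_1,X_2,\ldots$ be i.i.d. with distribution function $F$. Fix $\tau\in(0,1)$ and write $Q=F^{-1}(\tau)$. Fix also an integer $s\ge1$ and positive constants $c_f,c_L,M$.

**Assumption 1.** $F$ has an $s$ times differentiable density $f$, and
$$\sum_{j=0}^s|f^{(j)}|_\infty\le c_f,\qquad f(Q)\ge c_L,\qquad |Q|\le M .$$

For $s=1$ this is the assumption of CKW at one quantile level. Let $\mathcal P$ be the class of all such $F$. We suppose that some $F_0\in\mathcal P$ satisfies the first two inequalities strictly. Since $f\ge c_L/2$ within distance $c_L/(2c_f)$ of $Q$, for $|y-Q|\le2M+2$ we can write
$$F(y)-\tau=\bar f(y)(y-Q),\qquad \mu\le\bar f(y)\le c_f,\qquad \mu:=\frac{c_L^2}{8c_f(M+1)}.\tag{1}$$

As in CKW, let $g(x)=\min\{1,\max\{0,(x+1)/2\}\}$ and $g_h(x)=g(x/h)$. Put $g_0(x)=\mathbf 1\{x\ge0\}$. The bandwidths are $h_k=c_hk^{-\beta}$ with $c_h>0$ and $1/2\le\beta\le\infty$, where $\beta=\infty$ means $h_k\equiv0$.

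At time $k$, a *procedure* chooses a query point $Y_k$, observes only
$$B_k=g_{h_k}(Y_k-X_k),\tag{2}$$
and reports an estimate $T_k$. Formally, let $U$ be an independent random seed and $\mathcal O_k=\sigma(U,B_1,\ldots,B_k)$. We require only that $Y_k$ be $\mathcal O_{k-1}$-measurable and $T_k$ be $\mathcal O_k$-measurable. The *Bahadur remainder* is
$$\Delta_n=T_n-Q+\frac{D_n}{nf(Q)},\qquad D_n=\sum_{k=1}^n\big(\mathbf 1\{X_k\le Q\}-\tau\big).\tag{3}$$

Up to a shift in the index of the observations, the algorithm of CKW is the procedure with $Y_{k+1}=Y_k+\gamma_k(\tau-B_k)$, $\gamma_k\propto h_k$ and $T_n=\bar Y_n:=n^{-1}\sum_{k\le n}Y_k$. Their Theorem 4.1 has a martingale as its linear term, and their Lemma B.2 replaces it by the sum in (3). Together these give the rate quoted in Section 1.

**Remark 1.** The value $B_k$ reveals $X_k$ if it falls inside the window $[Y_k-h_k,Y_k+h_k]$, and otherwise reveals the side on which it falls. It therefore determines the score for every smaller bandwidth and every kernel supported on $[-1,1]$. Our lower bounds cover all these variants, including data-dependent choices.

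## 3 Lower Bounds for the Bahadur Remainder

We begin with Polyak–Ruppert averaging.

**Theorem 3.1 (Limit of averaging).** *Let $F\in\mathcal P$. For any procedure with $T_n=\bar Y_n$ and $\sup_k|Y_k|<\infty$ almost surely, $n^{2/3}\Delta_n$ does not converge to zero in probability.*

The iterates of CKW are almost surely bounded, by their Theorem 3.1 and the Borel–Cantelli lemma. Their exponent $2/3$ is thus optimal for averaging. Other learning rates, momentum, and even knowledge of $F$ do not help.

For general procedures the rate is governed by
$$r=\min\Big\{\frac{s+1}{4s+3},\ \frac{1+\beta}{6}\Big\}\in\Big[\frac14,\frac27\Big].\tag{4}$$
In the next theorem, accuracy is required only at $K$ times, which the procedure may know in advance.

**Theorem 3.2 (Minimax lower bound).** *For every $\kappa\in(0,1]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $K\ge1$, and let $0=n_0<n_1<\cdots<n_K\le2N$ be integers with $n_j-n_{j-1}\ge\kappa N/K$. Put $R=\min\{(NK)^{1/4},N^r\}$. Then every procedure satisfies*
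$$\max_{1\le j\le K}\ \sup_{F\in\mathcal P}\ \mathbb P_F\big(|\Delta_{n_j}|>cR/N\big)\ge c .$$

Any set of at least $\kappa N$ integers in $(N,2N]$ satisfies the spacing condition, and gives $R=N^r$ for large $N$. This proves the following.

**Corollary 3.3 (Unknown horizon).** *For every $\kappa\in(0,1]$ there is $c>0$ such that, for every procedure and all large $N$,*
$$\sup_{F\in\mathcal P}\mathbb P_F\big(|\Delta_n|>cn^{r-1}\big)\ge c$$
*for all but at most $\kappa N$ of the integers $n\in(N,2N]$.*

If $\beta>1/2$, then $r>1/4$ for every $s$. Kiefer's rate is therefore out of reach for the whole range of bandwidths in CKW, under any finite order of smoothness.

**Remark 2 (Origin of the exponent).** The following heuristic for $s=1$ may help in reading the proof. Suppose that $n|\Delta_n|\approx R$ at most times. Three constraints interact.

1. A query away from $Q$ can leave $\mathbf 1\{X_k\le Q\}$ undetermined. The resulting noise forces $\sum_k|Y_k-Q|\lesssim R^2$.
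2. The unknown curvature of $F$ forces $\sum_k(Y_k-Q)^2\lesssim R$ for the queries near $Q$. The scores then determine $f(Q)$ only up to $\varepsilon\approx(R+\sum_kh_k)^{-1/2}$.
3. With total displacement $R^2$, the cumulative score $\sum_k(B_k-\tau)$ can be held only within $n/R^2$ of zero. What is left must be divided by $f(Q)$, which causes an error $\varepsilon n/R^2$.

Hence $R^3\gtrsim\varepsilon n$, which gives $R\gtrsim\min\{n^{2/7},n^{(1+\beta)/6}\}$.

## 4 A Corrected SGD Recursion with Optimal Remainder

To attain the bound, we separate the learning rate from the bandwidth and add a one-step Newton correction to the average. Put
$$\gamma_i=c_\gamma i^{-\alpha},\qquad \alpha=2-4r\in[6/7,1],\qquad c_\gamma=2/\mu .$$
Each time is either *regular* or a *probe*. At the $i$-th regular time we query at $Z_i$, call the response $B_{(i)}$, and update
$$Z_{i+1}=\Pi\big(Z_i+\gamma_i(\tau-B_{(i)})\big),\qquad Z_1=0,\tag{5}$$
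where $\Pi$ is the projection onto $[-M-1,M+1]$. The density $f(Q)$ is estimated in one of two ways.

*Case 1: $r=(1+\beta)/6$.* All times are regular, and
$$\tilde f_n=\frac{\sum_{k\le n}\mathbf 1\{0<B_k<1\}}{2\sum_{k\le n}h_k}.\tag{6}$$

*Case 2: $r<(1+\beta)/6$.* Let $k_j=2s\lceil j^{1/(2r)}\rceil$ and $\delta_j=j^{-1/(2s+2)}$ for $j\ge1$. The times $k_j+l$, $1\le l\le s$, form the $j$-th group of probes. At time $k_j+l$ we query at $Z+l\delta_j$, where $Z$ is the current iterate of (5), and we do not update $Z$. Let $w_1,\ldots,w_s$ solve the Vandermonde system $\sum_lw_ll^v=\mathbf 1\{v=1\}$, $1\le v\le s$. If $m_n$ groups are complete at time $n$, set
$$\tilde f_n=\frac{\sum_{j\le m_n}\sum_{l\le s}w_l(B_{k_j+l}-\tau)}{\sum_{j\le m_n}\delta_j},\tag{7}$$
with $\tilde f_n=c_L$ if $m_n=0$.

Counting observations near the iterate goes back to Tierney (1983), and estimating the slope from displaced queries to Venter (1967). What matters here is the balance among the learning rate, the number of probes and their displacement.

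Let $\nu\ge n/2$ be the number of regular times up to $n$. We report
$$T_n=\frac1\nu\sum_{i\le\nu}Z_i-\frac1{\nu\hat f_n}\sum_{i\le\nu}(B_{(i)}-\tau),\qquad\hat f_n=\max\{\tilde f_n,c_L\}.\tag{8}$$
The algorithm stores a fixed number of running sums and does not use the horizon.

**Theorem 4.1 (Optimal Bahadur representation).** *For the procedure (5)–(8), all $n\ge1$ and all $q\ge2$,*
$$\sup_{F\in\mathcal P}\|\Delta_n\|_q\le Cq^2n^{r-1},$$
*where $C$ does not depend on $\tau$.*

For $s=1$ and no smoothing, the learning rate is of order $i^{-6/7}$ and about $n^{4/7}$ observations are spent on probes. For $s=1$ and $\beta=2/3$, the learning rate is of order $i^{-8/9}$ and there are no probes. At $\beta=1/2$, Kiefer's rate is attained at every $n$.

The moment bound extends to quantile curves of many series. Let $(X_{1,k},\ldots,X_{p,k})$, $k\ge1$, be i.i.d. vectors with arbitrary dependence across coordinates. Suppose each marginal, with density $f_i$ and quantile function $Q_i$, satisfies Assumption 1 at every $\tau\in[\tau_0,\tau_1]$. Run the algorithm for each coordinate and each level in a finite grid $\mathcal G\subset[\tau_0,\tau_1]$, and report
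$$T^\uparrow_{i,n}(\tau)=\max\{T_{i,n}(\tau'):\tau'\in\mathcal G,\ \tau'\le\tau\}.$$
The maximum is not fed back into the recursions.

**Corollary 4.2 (Non-crossing curves).** *The estimate $T^\uparrow_{i,n}(\tau)$ is nondecreasing in $\tau$. With a constant independent of $p$ and $\mathcal G$,*
$$\mathbb E\max_{i\le p}\max_{\tau\in\mathcal G}\Big|T^\uparrow_{i,n}(\tau)-Q_i(\tau)-\frac1n\sum_{k=1}^n\frac{\tau-\mathbf 1\{X_{i,k}\le Q_i(\tau)\}}{f_i(Q_i(\tau))}\Big|\lesssim n^{r-1}\log^2(ep|\mathcal G|).$$

## 5 Reports at Prespecified Times

Suppose now that estimates are needed only at the times
$$n_j=N+j\ell,\qquad1\le j\le K,\qquad\ell=\lfloor N/K\rfloor,\tag{9}$$
where $1\le K\le N$. The case $K=1$ is that of a known horizon. For small $K$, the cumulative score can be steered towards zero just before each report, and no density estimate is needed.

For the first $N$ steps, run (5) with $\alpha=1$ and no probes. Put $S_k=\sum_{l\le k}(B_l-\tau)$ and $L=\lceil N^{1/2}\rceil$. For $N<k\le n_K$, let
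$$Y_k=Z_{N+1}-c_\gamma\frac{S_{k-1}}{t_k},\qquad t_k=L+\min\{n_j-k:n_j\ge k\},\tag{10}$$
and report $T_n=\bar Y_n$. This is dual averaging (Nesterov, 2009) with a gain that rises before each report, like the drift of a Brownian bridge.

**Theorem 5.1.** *For the procedure (10), all large $N$, all $K\le N^{1/7}$ and all $x>0$,*
$$\max_{j\le K}\sup_{F\in\mathcal P}\mathbb P_F\big(|\Delta_{n_j}|>x(NK)^{1/4}/N\big)\lesssim x^{-1}+KN^{-1/2}.$$

We have $(NK)^{1/4}\le N^r$ exactly when $K\le N^{4r-1}$, and $4r-1\le1/7$. Use Theorem 5.1 in this range and Theorem 4.1 outside it. Together with Theorem 3.2 for $\kappa=1/2$, this gives the complete answer.

**Corollary 5.2 (Minimax Bahadur remainder).** *For the reporting times (9), with any $1\le K=K(N)\le N$, let*
$$a_N=\frac1N\min\Big\{(NK)^{1/4},\ N^{(s+1)/(4s+3)},\ N^{(1+\beta)/6}\Big\}.$$
*Let $\mathcal R_N(x)$ be the infimum over all procedures of $\max_j\sup_{F\in\mathcal P}\mathbb P_F(|\Delta_{n_j}|>xa_N)$. Then, for some $c>0$,*
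$$\liminf_{N\to\infty}\mathcal R_N(c)\ge c,\qquad\lim_{x\to\infty}\limsup_{N\to\infty}\mathcal R_N(x)=0 .$$

For $s=1$ and no smoothing, $N^{1/7}$ reports are already as costly as a report after every observation.

**Remark 3 (Tracking the sample quantile).** By the quantile transform, the sample quantile $\hat Q_n$ has remainder $O_{\mathbb P}(n^{-3/4})$ uniformly over $\mathcal P$. Whenever $N^{3/4}a_N\to\infty$, Corollary 5.2 therefore also holds with $T_n-\hat Q_n$ in place of $\Delta_n$.

## 6 Conclusion

We have determined the smallest Bahadur remainder that one score evaluation per observation allows. For densities with a bounded derivative and an unsmoothed score, three exponents appear. Averaging cannot exceed $2/3$, the optimum for an unknown horizon is $5/7$, and the optimum for a known horizon is $3/4$. Smoothing with bandwidth $k^{-\beta}$ moves the second exponent to the third as $\beta$ decreases from $5/7$ to $1/2$.

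The lower bounds concern procedures which, like that of CKW, estimate each quantile from its own scores. Pooling scores across levels gives several evaluations per observation and is a different model. We do not claim that the logarithmic factor in Corollary 4.2 is sharp.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

Chen, L., Keilbar, G. and Wu, W. B. (2025). Online simultaneous inference for quantiles via smoothed stochastic gradient descent. arXiv:2505.13299.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* 38, 2044–2059.

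Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* 38, 1323–1342.

Kipnis, A. and Duchi, J. C. (2022). Mean estimation from one-bit measurements. *IEEE Trans. Inform. Theory* 68. arXiv:1901.03403.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* 7, 1196–1221.

Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

McGregor, A. and Valiant, P. (2012). The shifting sands algorithm. *Proc. ACM–SIAM Symposium on Discrete Algorithms.*

Meister, M. and Nietert, S. (2021). Learning with comparison feedback: online estimation of sample statistics. arXiv:2101.04176.

Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 221–259.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

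Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 838–855.

Raginsky, M. and Rakhlin, A. (2011). Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inform. Theory* 57, 7036–7056.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.

Sheshukova, M., Samsonov, S., Belomestny, D., Moulines, E., Shao, Q.-M., Zhang, Z.-S. and Naumov, A. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv:2502.06719.

Tierney, L. (1983). A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* 4, 706–711.

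Venter, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* 38, 181–190.

# SUPPLEMENTARY MATERIAL

## A Proofs for Results in Section 3

### A.1 Conditional law of the sample given the scores

The response $B_k$ locates $X_k$ in a cell $C_k$. Up to null sets, $C_k$ is $(-\infty,Y_k-h_k]$ if $B_k=1$, is $(Y_k+h_k,\infty)$ if $B_k=0$, and is $\{X_k\}$ otherwise.

Given $\mathcal O_n$, the variables $X_1,\ldots,X_n$ are independent, and $X_k$ has law $F$ conditioned on $C_k$ (a point mass in the third case). This follows by induction. Given $\mathcal O_{k-1}$, the variable $X_k$ has law $F$ and is independent of its predecessors, and $B_k$ is a function of $X_k$ alone. Conditioning further on $B_k$ therefore changes only the law of $X_k$.

Put
$$\pi_k=\mathbb P(X_k\le Q\mid\mathcal O_k),\qquad\hat D_n=\sum_{k\le n}(\pi_k-\tau),\qquad V_n=\sum_{k\le n}\pi_k(1-\pi_k).$$
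Then $\hat D_n$ and $V_n$ are the mean and variance of $D_n$ given $\mathcal O_n$.

Let $u_k$ be the point of $[Y_k-h_k,Y_k+h_k]$ nearest to $Q$. Set $I_k=1$ if either $u_k>Q$ and $B_k=1$, or $u_k<Q$ and $B_k=0$. Otherwise set $I_k=0$. If $I_k=0$, the cell lies on one side of $Q$ and determines $\pi_k\in\{0,1\}$. If $I_k=1$, then
$$\pi_k=\frac{\tau}{F(u_k)}\quad(u_k>Q),\qquad1-\pi_k=\frac{1-\tau}{1-F(u_k)}\quad(u_k<Q).\tag{11}$$
Write $\tau_*=\min\{\tau,1-\tau\}$.

**Lemma A.1.** *(i) Let $0<\eta\le1$ and $\eta x\ge1$. If $A$ is $\mathcal O_n$-measurable and $\mathbb P(|D_n-A|>\eta x)\le\eta$, then*
$$\mathbb P(V_n>\eta x^2)+\mathbb P(|\hat D_n-A|>2\eta^{1/4}x)\lesssim\eta^{1/2}.$$

*(ii) Let $v_k\in[0,1]$ be $\mathcal O_{k-1}$-measurable, with $v_k=0$ when $u_k=Q$. For $x>0$,*
$$\mathbb P\Big(\sum_{k\le n}v_k>x,\ \sum_{k\le n}I_kv_k<\frac{\tau_*}4\sum_{k\le n}v_k\Big)\le e^{-\tau_*x/4}.$$

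*Proof.* (i) The Berry–Esseen theorem for independent bounded summands gives
$$\mathbb P(|D_n-A|\le\eta x\mid\mathcal O_n)\le C(\eta x+1)V_n^{-1/2}.$$
On $\{V_n>\eta x^2\}$ this is at most $2C\eta^{1/2}$, so $\mathbb P(V_n>\eta x^2)\le\eta+2C\eta^{1/2}$. On the complement, Chebyshev's inequality gives $\mathbb P(|D_n-\hat D_n|>\eta^{1/4}x\mid\mathcal O_n)\le\eta^{1/2}$. The triangle inequality finishes the proof.

(ii) If $u_k\ne Q$, then $\mathbb P(I_k=1\mid\mathcal O_{k-1})\ge\tau_*$. Thus $\mathbb E(e^{-I_kv_k}\mid\mathcal O_{k-1})\le e^{-\tau_*v_k/2}$, and $\exp(\tau_*\sum v_k/2-\sum I_kv_k)$ has mean at most one. Apply Markov's inequality. ∎

**Lemma A.2.** *Consider a triangular array $A_1,\ldots,A_K\ge0$ with $\sum_jA_j=o_{\mathbb P}(a)$. Then $A_j=o_{\mathbb P}(a/K)$ for some deterministic sequence of indices $j$.*

*Proof.* Choose $\eta\to0$ such that $E=\{\sum_jA_j\le\eta a\}$ has probability tending to one. Some $j$ satisfies $\mathbb E(A_j\mathbf 1_E)\le\eta a/K$. ∎

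### A.2 Proof of Theorem 3.1

Suppose that $n\Delta_n=o_{\mathbb P}(n^{1/3})$. Let $K\to\infty$ and put $n_j=K^3+jK^2$ for $0\le j\le K$. Then $n_j\Delta_{n_j}=o_{\mathbb P}(K)$ uniformly in $j$. By (3) and Lemma A.1(i), $V_{n_K}=o_{\mathbb P}(K^2)$.

Let $v_k=\min\{|u_k-Q|,1\}$. By (1) and (11), $\pi_k(1-\pi_k)\ge\tau_*\mu I_kv_k$. Lemma A.1(ii) then gives $\sum_{k\le n_K}v_k=o_{\mathbb P}(K^2)$. Moreover,
$$|Y_k-Q|\le h_k+\big(1+\sup_l|Y_l-Q|\big)v_k,\qquad\sum_{k\le n_K}h_k\lesssim K^{3/2}.$$
Hence $\sum_{k\le n_K}|Y_k-Q|=o_{\mathbb P}(K^2)$. By Lemma A.2, the part of this sum over some deterministic block $(n_{j-1},n_j]$ is $o_{\mathbb P}(K)$.

Since $n\Delta_n=\sum_{k\le n}(Y_k-Q)+D_n/f(Q)$, we obtain $D_{n_j}-D_{n_{j-1}}=o_{\mathbb P}(K)$. This is a centered binomial variable with $K^2$ trials, so the central limit theorem is contradicted. ∎

### A.3 Proof of Theorem 3.2

We may assume $K\le N^{4r-1}$. Otherwise put $K'=\lfloor N^{4r-1}\rfloor$ and $m=\lfloor K/K'\rfloor$, and keep only the times $n_m,n_{2m},\ldots,n_{K'm}$. Their gaps are at least $\kappa N/(2K')$, and $(NK')^{1/4}\ge2^{-1/4}N^r$. From now on, therefore, $R=(NK)^{1/4}\le N^r$.

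If the theorem fails, there is a sequence $N\to\infty$, with associated reporting times and procedures, along which
$$n_j\Delta_{n_j}=o_{\mathbb P}(R)\quad\text{uniformly in }j\le K\text{ and }F\in\mathcal P.\tag{12}$$
We derive a contradiction. Write $n=n_K$ and
$$\varepsilon=R^3/N\le N^{-1/7},\qquad d=\varepsilon^{1/s}.$$
Then
$$\frac R\varepsilon=\frac{R^2}K=\sqrt{N/K},\qquad\varepsilon d\le\frac1R,\qquad\varepsilon^2\sum_{k\le n}h_k\lesssim1.\tag{13}$$
The second relation is equivalent to $R^{4s+3}\le N^{s+1}$. The third follows from $R^6\le N^{1+\beta}$ if $\beta<1$, and from $\sum_{k\le n}h_k\lesssim\log N$ otherwise.

**Step 1: a family with unknown slope and curvature.** Shift the origin to the $\tau$-quantile of $F_0$, and let $f_0$ be the density of $F_0$. Take a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)=0$, $\chi'(0)>0$ and $|\chi|,|\chi'|\le1$. Define
$$\phi(x)=\varepsilon d\,\chi(x/d),\qquad\psi(x)=\varepsilon d\,\chi^2(x/d),\qquad F_{\theta,t}=F_0+\theta\psi+t\phi,$$
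for $|\theta|\le2$ and $|t|\le1$.

For $1\le j\le s+1$ we have $|\phi^{(j)}|_\infty=d^{s+1-j}|\chi^{(j)}|_\infty$, and likewise for $\psi$ and $\chi^2$. Also $f_0\ge c_L$ on $[-d,d]$ for large $N$, and the density is perturbed by $O(\varepsilon)$. After multiplying $\chi$ by a small fixed constant, all $F_{\theta,t}$ therefore belong to $\mathcal P$ for large $N$. They have quantile $0$ and density
$$\lambda_t=f_0(0)+t\varepsilon\chi'(0)$$
there. By (13),
$$0\le\psi\le|\phi|\le1,\qquad\phi^2=\varepsilon d\,\psi\le\psi/R,\qquad|\phi'|\le\varepsilon.\tag{14}$$

Write $\mathbb P_{\theta,t}$ for the law under $F_{\theta,t}$, and use $\pi_k(\theta,t)$, $\hat D_k(\theta,t)$ and $V_k(\theta,t)$ accordingly. The variables $u_k$ and $I_k$ do not depend on $(\theta,t)$. By (12) and Lemma A.1(i), there is a sequence $\eta\to0$ such that, for all $j,\theta,t$,
$$\mathbb P_{\theta,t}\Big(V_{n_j}(\theta,t)\le\eta R^2,\ \ \big|\hat D_{n_j}(\theta,t)+\lambda_tn_jT_{n_j}\big|\le\eta R\Big)\ge1-\eta.\tag{15}$$

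**Step 2: the likelihood of the scores.** By Section A.1, the density of $\mathbb P_{\theta,t}$ with respect to $\mathbb P_{0,0}$ on $\mathcal O_n$ is
$$\mathcal L(\theta,t)=\prod_{k\le n}(1+\theta a_k+tb_k).$$
Here $a_k$ and $b_k$ are the means of $\psi'/f_0$ and $\phi'/f_0$ under $F_0$ conditioned on $C_k$, with both ratios set to zero outside $[-d,d]$. In particular $|a_k|+|b_k|\lesssim\varepsilon$.

Let $J=\sum_{k\le n}(a_k^2+b_k^2)$. For small $x,y$ we have $(1+y+x)(1+y-x)\ge e^{-2x^2}(1+y)^2$. Hence, for $|\theta|\le1$ and $|v|\le1$,
$$\mathcal L(\theta+v,0)\mathcal L(\theta-v,0)\ge e^{-2v^2J}\mathcal L(\theta,0)^2,\qquad\mathcal L(\theta,1)\mathcal L(\theta,-1)\ge e^{-2J}\mathcal L(\theta,0)^2.\tag{16}$$

To bound $J$, suppose that $C_k$ is a half-line with endpoint $z$. Then $|a_k|=\psi(z)/F_0(C_k)$ and $|b_k|=|\phi(z)|/F_0(C_k)$. Both vanish unless $|z|\le d$, in which case $F_0(C_k)\ge\tau_*/2$. Since $|z-u_k|\le2h_k$, (14) gives
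$$a_k^2+b_k^2\lesssim\phi^2(z)\lesssim\psi(u_k)/R+\varepsilon^2h_k^2 .$$
Each singleton cell contributes $O(\varepsilon^2)$. Using (13), we conclude that
$$1+J\lesssim\frac\Psi R+W,\qquad\Psi:=\sum_{k\le n}\psi(u_k),\qquad W:=1+\varepsilon^2\sum_{k\le n}\mathbf 1\{0<B_k<1\}.\tag{17}$$
Under every $\mathbb P_{\theta,t}$ we have $\mathbb EW\le1+2c_f\varepsilon^2\sum_{k\le n}h_k\lesssim1$.

**Step 3: unknown curvature limits exploration.** We show that
$$\int_{-1}^1\mathbb P_{\theta,0}(\Psi>R)\,\mathrm d\theta\to0.\tag{18}$$
The argument is a pathwise relative of the van Trees inequality (Gill and Levit, 1995).

Set $t=0$ and give $\theta$ the uniform prior on $[-2,2]$. Its posterior density given $\mathcal O_n$ is $\varpi(\theta)\propto\mathcal L(\theta,0)$. For $|\theta|\le1$ and $0\le v\le(1+J)^{-1/2}$, (16) and the arithmetic–geometric mean inequality give $\varpi(\theta+v)+\varpi(\theta-v)\ge2e^{-1}\varpi(\theta)$. Integrating over $v$ yields
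$$\sup_{|\theta|\le1}\varpi(\theta)\le2(1+J)^{1/2}.\tag{19}$$

Next, differentiating (11) shows that $\partial_\theta\pi_k(\theta,0)\le-\tau_*I_k\psi(u_k)$. The sign is the same on both sides of the quantile, so no choice of queries can produce cancellation. Consider the event
$$E=\Big\{\Psi>R,\ \ \sum_{k\le n}I_k\psi(u_k)\ge\tau_*\Psi/4,\ \ W\le1/\eta\Big\}\in\mathcal O_n .$$
On $E$ we have $\partial_\theta\hat D_n(\theta,0)\le-\tau_*^2\Psi/4$. The set of $\theta\in[-1,1]$ with $|\hat D_n(\theta,0)+\lambda_0nT_n|\le\eta R$ thus has length at most $C\eta R/\Psi$. By (17) and (19), its posterior probability on $E$ is at most
$$C\,\frac{\eta R}\Psi\Big(\frac\Psi R+\frac1\eta\Big)^{1/2}\lesssim\eta^{1/2}.$$
Together with (15), this gives $\int_{-1}^1\mathbb P_{\theta,0}(E)\,\mathrm d\theta\lesssim\eta^{1/2}$. By Lemma A.1(ii) and Markov's inequality for $W$,
$$\mathbb P_{\theta,0}(\Psi>R)\le\mathbb P_{\theta,0}(E)+e^{-\tau_*R/4}+C\eta .$$
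This proves (18).

**Step 4: the slope cannot be identified.** By (18), we can choose a deterministic $\theta=\theta_N\in[-1,1]$ with $\mathbb P_{\theta,0}(\Psi>R)\to0$. From now on $\mathbb P=\mathbb P_{\theta,0}$. Unprimed quantities refer to $(\theta,0)$ and primed quantities to $(\theta,1)$.

By (17), $J=O_{\mathbb P}(1)$. Let $\Lambda_\pm=\mathcal L(\theta,\pm1)/\mathcal L(\theta,0)$. Since $\mathbb E\Lambda_-=1$, (16) gives $1/\Lambda_+\le e^{2J}\Lambda_-=O_{\mathbb P}(1)$. For $A\in\mathcal O_n$ and $x>0$,
$$\mathbb P(A)\le\mathbb P(1/\Lambda_+>x)+x\,\mathbb P_{\theta,1}(A).$$
Thus events in $\mathcal O_n$ whose $\mathbb P_{\theta,1}$-probability tends to zero also have $\mathbb P$-probability tending to zero. By (15), uniformly in $j$,
$$\hat D_{n_j}+\lambda_0n_jT_{n_j}=o_{\mathbb P}(R),\qquad\hat D'_{n_j}+\lambda_1n_jT_{n_j}=o_{\mathbb P}(R).$$
Eliminating the estimate $T_{n_j}$ leaves
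$$\varepsilon\chi'(0)\hat D_{n_j}+\lambda_0\big(\hat D_{n_j}-\hat D'_{n_j}\big)=o_{\mathbb P}(R).\tag{20}$$
This holds trivially for $j=0$ as well.

**Step 5: the queries cannot offset the fluctuations of $D_n$.** The ratio $\varrho$ of the densities of $F_{\theta,1}$ and $F_{\theta,0}$ satisfies $|\varrho-1|\lesssim\varepsilon$. Therefore
$$|\pi_k'-\pi_k|=\frac{\big|\mathbb E\big[(\mathbf 1\{X_k\le0\}-\pi_k)(\varrho(X_k)-1)\mid\mathcal O_k\big]\big|}{\mathbb E[\varrho(X_k)\mid\mathcal O_k]}\lesssim\varepsilon\,\pi_k(1-\pi_k).\tag{21}$$
By (15), $V_n=o_{\mathbb P}(R^2)$. Lemma A.2 provides a deterministic $j$ with $V_{n_j}-V_{n_{j-1}}=o_{\mathbb P}(R^2/K)$. Subtract (20) at $j-1$ from (20) at $j$, divide by $\varepsilon$, and use (21) and (13). This gives
$$\hat D_{n_j}-\hat D_{n_{j-1}}=o_{\mathbb P}(R/\varepsilon)+o_{\mathbb P}(R^2/K)=o_{\mathbb P}\big(\sqrt{N/K}\big).$$
The left side is the conditional mean of $D_{n_j}-D_{n_{j-1}}$ given $\mathcal O_n$. The conditional variance is $V_{n_j}-V_{n_{j-1}}=o_{\mathbb P}(N/K)$. Hence
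$$D_{n_j}-D_{n_{j-1}}=o_{\mathbb P}\big(\sqrt{N/K}\big).$$
But this is a centered binomial variable with success probability $\tau$ and at least $\kappa N/K\to\infty$ trials. The central limit theorem is contradicted, and the proof is complete. ∎

## B Proofs for Results in Section 4

### B.1 Auxiliary bounds

We use two known inequalities for $q\ge2$. If $\mathbb E(\xi\mid A)=0$, then (Rio, 2009)
$$\|A+\xi\|_q^2\le\|A\|_q^2+(q-1)\|\xi\|_q^2.\tag{22}$$
If $\xi_k$ are martingale differences with respect to $(\mathcal F_k)$ and are bounded by a constant, then (Pinelis, 1994, Theorem 4.1)
$$\Big\|\sum_k\xi_k\Big\|_q\lesssim q^{1/2}\Big\|\sum_k\mathbb E(\xi_k^2\mid\mathcal F_{k-1})\Big\|_{q/2}^{1/2}+q.\tag{23}$$

Our algorithms use no random seed, and we take $\mathcal F_k=\sigma(X_1,\ldots,X_k)$. The mean $\mathbb E(B_k\mid\mathcal F_{k-1})$ is the average of $F$ over the window, so
$$|\mathbb E(B_k\mid\mathcal F_{k-1})-F(Y_k)|\le c_fh_k^2\lesssim1/k.\tag{24}$$
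Also, $B_k\ne\mathbf 1\{X_k\le Q\}$ only if $X_k$ lies in the window or between $Q$ and $Y_k$. By Taylor's formula,
$$B_k-\mathbf 1\{X_k\le Q\}=f(Q)(Y_k-Q)+\rho_k+\xi_k,\tag{25}$$
where the $\xi_k$ are martingale differences bounded by $2$, and
$$|\rho_k|\lesssim(Y_k-Q)^2+h_k^2,\qquad\mathbb E(\xi_k^2\mid\mathcal F_{k-1})\lesssim|Y_k-Q|+h_k.\tag{26}$$
No constant in this appendix depends on $\tau$.

**Lemma B.1.** *For the recursion (5) with any fixed $\alpha\in[6/7,1]$, and for all $q\ge2$,*
$$\|Z_i-Q\|_q\lesssim q^{1/2}i^{-\alpha/2},\qquad\Big\|\sum_{l\le i}(B_{(l)}-\tau)\Big\|_q\lesssim q\,i^{\alpha/2}.$$

*Proof.* Let $e_i=Z_i-Q$, so that $|e_i|\le2M+1$. Choose $i_0$ with $\gamma_{i_0}\le\min\{1/2,1/c_f\}$. Projection does not increase the distance to $Q$, and the $i$-th regular time is at least $i$. For $i\ge i_0$, (1), (22), (24) and convexity of the square give
$$\|e_{i+1}\|_q^2\le\big\{(1-\mu\gamma_i)\|e_i\|_q+C\gamma_i/i\big\}^2+q\gamma_i^2\le(1-\mu\gamma_i)\|e_i\|_q^2+C_1q\gamma_i^2 .$$
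Since $\mu\gamma_i/2\ge1/i$, we have $\gamma_{i+1}\ge\gamma_i(1-\mu\gamma_i/2)$. Induction yields $\|e_i\|_q^2\le C_2q\gamma_i$, where $C_2\ge2C_1/\mu$ is chosen large enough to cover $i\le i_0$.

For the second bound, write $B_{(l)}-\tau=(e_l-e_{l+1})/\gamma_l+\zeta_l$. Here $|\zeta_l|\le1$, and $\zeta_l=0$ unless the projection is active. For $l\ge i_0$ this requires $|e_l|\ge1/2$, so $|\zeta_l|\le4e_l^2$. Summation by parts gives
$$\Big|\sum_{l\le i}(B_{(l)}-\tau)\Big|\le\frac{|e_1|}{\gamma_1}+\frac{|e_{i+1}|}{\gamma_i}+\sum_{l=2}^i|e_l|\big(\gamma_l^{-1}-\gamma_{l-1}^{-1}\big)+i_0+4\sum_{l\le i}e_l^2 .$$
By the first bound, the $L^q$ norm of the right side is $\lesssim q^{1/2}i^{\alpha/2}+q\,i^{1/7}$. ∎

**Lemma B.2.** *In both cases of Section 4, $\|\tilde f_n-f(Q)\|_q\lesssim q\,n^{3r-1}$.*

*Proof.* In Case 1 we have $1/2\le\beta\le5/7$, and $H:=\sum_{k\le n}h_k\asymp n^{1-\beta}$. Moreover,
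$$\mathbb P(0<B_k<1\mid\mathcal F_{k-1})=2h_k\{f(Q)+O(|Z_k-Q|+h_k)\},$$
and this probability is at most $2c_fh_k$. By (23), the martingale part of the numerator in (6) has norm $\lesssim qH^{1/2}$. By Lemma B.1 and $h_k\lesssim k^{-\alpha/2}$, the error in its conditional means has norm at most
$$Cq^{1/2}\sum_{k\le n}h_kk^{-\alpha/2}\le Cq^{1/2}H^{1/2}\Big(\sum_kh_kk^{-\alpha}\Big)^{1/2}\lesssim q^{1/2}H^{1/2},$$
because $\alpha+\beta>1$. The total error is $\lesssim qH^{-1/2}\asymp qn^{(\beta-1)/2}=qn^{3r-1}$.

In Case 2 we have $r=(s+1)/(4s+3)$. We may assume $n\ge3s$, so that $m_n\asymp n^{2r}$. Let $A_j=\sum_lw_l(B_{k_j+l}-\tau)$, which is bounded. Let $Z$ be the iterate used in group $j$; its index is at least $k_j/2$. By (24), Taylor's formula and the choice of the weights,
$$\begin{aligned}\mathbb E(A_j\mid\mathcal F_{k_j})&=\sum_lw_l\{F(Q+l\delta_j)-\tau\}+O(|Z-Q|+1/j)\\&=f(Q)\delta_j+O\big(\delta_j^{s+1}+|Z-Q|+1/j\big).\end{aligned}$$
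Now $\delta_j^{s+1}=j^{-1/2}$ and $k_j^{-\alpha/2}\le j^{-(1-2r)/(2r)}\le j^{-1/2}$. Lemma B.1 and (22) therefore give
$$\Big\|\sum_{j\le m_n}\{A_j-f(Q)\delta_j\}\Big\|_q\lesssim(qm_n)^{1/2}.$$
Divide by $\sum_{j\le m_n}\delta_j\ge m_n^{1-1/(2s+2)}$. The error is $\lesssim q^{1/2}m_n^{-s/(2s+2)}\asymp q^{1/2}n^{-s/(4s+3)}=q^{1/2}n^{3r-1}$. ∎

### B.2 Proof of Theorem 4.1

Let $\mathcal I$ be the set of regular times up to $n$. Put $S=\sum_{k\in\mathcal I}(B_k-\tau)$ and $D_{\mathcal I}=\sum_{k\in\mathcal I}(\mathbf 1\{X_k\le Q\}-\tau)$. Summing (25) over $\mathcal I$ and using (8), we obtain
$$\nu(T_n-Q)+\frac{D_{\mathcal I}}{f(Q)}=S\Big(\frac1{f(Q)}-\frac1{\hat f_n}\Big)-\frac1{f(Q)}\sum_{k\in\mathcal I}\rho_k-\frac1{f(Q)}\sum_{k\in\mathcal I}\xi_k=:\mathrm I_1-\mathrm I_2-\mathrm I_3 .$$

Since $f(Q)\ge c_L$, we have $|1/f(Q)-1/\hat f_n|\le c_L^{-2}|\tilde f_n-f(Q)|$. Recall that $\alpha/2=1-2r$. Hölder's inequality and Lemmas B.1 and B.2 give
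$$\|\mathrm I_1\|_q\lesssim q^2n^{1-2r}n^{3r-1}=q^2n^r .$$
By (26) and Lemma B.1, $\|\mathrm I_2\|_q\lesssim qn^{1/7}$. The sum of conditional variances in $\mathrm I_3$ has $L^{q/2}$ norm $\lesssim q^{1/2}n^{2r}+n^{1/2}$. Since $r\ge1/4$, (23) gives $\|\mathrm I_3\|_q\lesssim qn^r$.

It remains to restore the observations spent on probes. The difference $D_{\mathcal I}/\nu-D_n/n$ is a weighted sum of independent centered indicators. Its squared weights add up to $(n-\nu)/(n\nu)\lesssim n^{2r-2}$, so by (22) its norm is $\lesssim q^{1/2}n^{r-1}$. Since $\nu\ge n/2$, the theorem follows. ∎

### B.3 Proof of Corollary 4.2

Write
$$Q^{\rm lin}_i(\tau)=Q_i(\tau)+\frac1n\sum_{k\le n}\frac{\tau-\mathbf 1\{X_{i,k}\le Q_i(\tau)\}}{f_i(Q_i(\tau))}.$$
By the definition of the running maximum,
$$\max_{i,\tau}|T^\uparrow_{i,n}(\tau)-Q^{\rm lin}_i(\tau)|\le\max_{i,\tau}|T_{i,n}(\tau)-Q^{\rm lin}_i(\tau)|+\max_{i,\,\tau'\le\tau}\{Q^{\rm lin}_i(\tau')-Q^{\rm lin}_i(\tau)\}.$$
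Theorem 4.1 with $q=2\log(ep|\mathcal G|)$ bounds the mean of the first term by $Cn^{r-1}\log^2(ep|\mathcal G|)$.

For $\tau'<\tau$, the difference $Q^{\rm lin}_i(\tau)-Q^{\rm lin}_i(\tau')$ is an average of bounded i.i.d. variables. Their mean is at least $(\tau-\tau')/c_f$. Their variance is at most $C(\tau-\tau')$, because $1/f_i(Q_i(\cdot))$ is bounded and Lipschitz on $[\tau_0,\tau_1]$. Bernstein's inequality gives
$$\mathbb P\big(Q^{\rm lin}_i(\tau')-Q^{\rm lin}_i(\tau)>x/n\big)\le\exp\Big(-\frac{\{x+n(\tau-\tau')/c_f\}^2}{C\{x+n(\tau-\tau')\}}\Big)\le e^{-cx}.$$
By a union bound, the mean of the second term is $\lesssim n^{-1}\log(ep|\mathcal G|)$. ∎

## C Proofs for Results in Section 5

### C.1 Proof of Theorem 5.1

Put $n_0=N$. Lemma B.1 with $\alpha=1$ gives $\mathbb E(Z_k-Q)^2\lesssim1/k$ for $k\le N+1$, and $\mathbb ES_N^2\lesssim N$.

Let $x_k=S_{k-1}/t_k$. Let $\sigma$ be the first $k\in(N,n_K]$ with $c_\gamma|x_k|>1$, and let $\sigma=\infty$ if there is none. The event $\{\sigma>k\}$ belongs to $\mathcal F_{k-1}$, and on it $|Y_k-Q|\le2M+2$. By (1) and (24), on this event,
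$$\big|\mathbb E(B_k-\tau\mid\mathcal F_{k-1})+c_\gamma\bar f(Y_k)x_k\big|\le\omega:=c_f\big(|Z_{N+1}-Q|+c_h^2/N\big).$$
Using $c_\gamma\bar f(Y_k)\ge2$ and $2|S_{k-1}|\omega\le S_{k-1}^2/t_k+t_k\omega^2$, we obtain
$$\mathbb E(S_k^2\mid\mathcal F_{k-1})\le(1-3/t_k)S_{k-1}^2+\Omega,\qquad\Omega:=1+2N\omega^2,\qquad\mathbb E\Omega\lesssim1 .$$
Since $1-3/t\le(1-1/t)^2$, it follows that on $\{\sigma>k\}$,
$$\mathbb E\Big(\frac{S_k^2}{(t_k-1)^2}\,\Big|\,\mathcal F_{k-1}\Big)\le x_k^2+\frac\Omega{(t_k-1)^2}.\tag{27}$$

We always have $t_{k+1}\ge t_k-1$, with equality inside each block $(n_{j-1},n_j]$. At the start of a block, $t_k\ge\ell$. Summing (27) up to the stopping time gives
$$\mathbb P(\sigma<\infty)\le c_\gamma^2\,\mathbb Ex_{\sigma\wedge n_K}^2\lesssim N/\ell^2+K/L\lesssim KN^{-1/2}.\tag{28}$$

Let $A_j=\mathbb E(S_{n_j}^2;\sigma>n_j)$, so that $A_0\lesssim N$. Iterating (27) within block $j$ yields
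$$\mathbb E(x_k^2;\sigma>k)\le\frac{A_{j-1}}{\ell^2}+\frac C{t_k}\quad(n_{j-1}<k\le n_j),\qquad A_j\le\frac{L^2}{\ell^2}A_{j-1}+CL .$$
Thus $A_1\lesssim K^2+L\lesssim L$. Since $L/\ell\le1/2$ for large $N$, we get $A_j\lesssim L$ for every $j\ge1$. Summing over the blocks,
$$\sum_{N<k\le n_K}\mathbb E(|x_k|;\sigma>k)\lesssim\sum_{j\le K}\big(A_{j-1}^{1/2}+\ell^{1/2}\big)\lesssim(NK)^{1/2},$$
$$\sum_{N<k\le n_K}\mathbb E(x_k^2;\sigma>k)\lesssim\sum_{j\le K}\big(A_{j-1}/\ell+\log N\big)\lesssim K\log N .$$
Now add the contributions of $Z_{N+1}-Q$, of the first $N$ steps and of the bandwidths. By (26),
$$\sum_{k\le n_K}\mathbb E(\xi_k^2;\sigma>k)\lesssim(NK)^{1/2},\qquad\sum_{k\le n_K}\mathbb E(|\rho_k|;\sigma>k)\lesssim K\log N\lesssim N^{1/4}.$$

Finally, since $T_n=\bar Y_n$, summing (25) gives
$$f(Q)\,n\Delta_n=S_n-\sum_{k\le n}\rho_k-\sum_{k\le n}\xi_k .$$
The variables $\xi_k\mathbf 1\{\sigma>k\}$ are martingale differences, and $A_j^{1/2}\lesssim N^{1/4}$ for $j\ge1$. Therefore
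$$\mathbb E\big(n_j|\Delta_{n_j}|;\sigma=\infty\big)\lesssim(NK)^{1/4},$$
uniformly in $j$ and $F$. Markov's inequality and (28) complete the proof. ∎
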